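# The Outcome of Hebbian Learning under Subtractive Constraints: Convergence to a Stable State for Almost Every Diagonal

Claude

*Autonomous unpublished manuscript*

## Abstract

Miller and MacKay showed that when a linear Hebbian rule conserves total synaptic strength by subtraction, a stable final state has at most one unsaturated synapse. Their theorem does not say that learning reaches a stable state, and we show that it need not. For every $N\ge4$ there are a positive definite correlation matrix and a total strength for which all nearly uniform initial states end at an unstable state, with $N-2$ of the $N$ synapses unsaturated. We then prove that such failures are exceptional. Fix arbitrary symmetric off-diagonal correlations and any initial state, excluding finitely many states if weights can change sign. For all diagonals outside a closed set of measure zero, the continuous-time dynamics with hard weight limits converge to an asymptotically stable state. Under Miller and MacKay's hypothesis on the correlations, this state is reached in finite time and has at most one unsaturated synapse. Under an explicit coupling condition, the convergence theorem extends to a layer constrained on both input and output cells. The proof uses Ax's theorem on exponentials to control the points at which synapses saturate and are released.

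---

Correlation-based plasticity produces selective receptive fields when synapses compete. Since the work of von der Malsburg [14], competition has often been modeled by holding a cell's total synaptic strength fixed. Miller and MacKay [15] showed that the result depends on how this is done. Rescaling the weights favors the principal eigenvector of the correlation matrix $C$, while subtracting a common amount drives the weights to their limits. Their saturation theorem [15, Theorem 5], which extends a result of Linsker [13], assumes

$$C_{ii}>0,\qquad C_{ii}C_{jj}>C_{ij}C_{ji}>0\quad(i\ne j). \tag{1}$$

It concludes that a *stable* state of the subtractive dynamics has at most one unsaturated synapse. Later work gave exact stability tests for saturated states of Linsker's model [8] and related normalization rules to constrained optimization [18].

To predict the outcome of development from such results, one must know that development ends at a stable state. For a smooth gradient system the usual argument has two steps. The states near a strict saddle that stay near it form a thin set, and an invertible flow cannot carry a set of positive volume into a thin set [12]. Hard weight limits invalidate the second step. A synapse that saturates forgets its initial value, so an open set of initial states can merge into a single trajectory, and that trajectory may lead to a saddle.

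The same obstacle is known in optimization, where projected gradient descent can reach a strict saddle with positive probability [16]. The general avoidance theorems that we know for constrained problems either damp the iteration, which restores local invertibility [6], or add noise at every step [3, 7]. For deterministic continuous-time dynamics, Thieu [17] proves that a relaxed projection flow for an indefinite quadratic program approaches the set of stationary points, which includes the saddles. Langlois, Onwunta and Darbon [11] solve the exact projected flow for convex quadratic programs, where there are no saddles. Hebbian learning has the opposite sign of curvature.

Here we treat the exact dynamics, with neither noise nor damping. We first show that saturation can fail. We then show that, for a single cell, almost any change in the $N$ diagonal entries of $C$ prevents the failure, whatever the other entries are. Finally we consider a layer of cells. Proofs are collected in Appendix A.

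## 1 A Simple Example in Which Saturation Fails

Consider one cell with weights in $[0,1]$ and conserved sum $w_{\rm tot}$. Each weight changes at rate $(Cw)_i-\epsilon$, except that it stays put if this would take it past a limit. The value of $\epsilon$ is chosen at each instant to conserve the sum. For a small $r>0$, take $w_{\rm tot}=1+r/4$ and

$$C_{11}=4,\quad C_{22}=3,\quad C_{ii}=2,\quad C_{1i}=C_{i1}=1+r\qquad(i\ge3), \tag{2}$$

with all other entries equal to 1. This matrix is positive definite and satisfies (1).

Starting from nearly equal weights, synapses $3,\dots,N$ lose the competition and fall to zero. All differences among them are thereby erased. Synapse 1 then grows at the expense of synapse 2 until it saturates. At that point synapses $3,\dots,N$, which are better correlated with the winner, take over what remains of synapse 2. They leave zero together and stay exactly equal.

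**Theorem 1.** *Let $N\ge4$ and let $r>0$ be sufficiently small. Every trajectory that starts sufficiently near the uniform state reaches, in finite time, the unstable fixed point*

$$\Big(1,\ 0,\ \frac{r}{4(N-2)},\ \dots,\ \frac{r}{4(N-2)}\Big).$$

*The same holds after any sufficiently small change of the diagonal that preserves $C_{33}=\dots=C_{NN}$.*

Thus random initial weights do not guarantee saturation. In this example the cause is a symmetry. In general, however, a trajectory may pass through a long sequence of saturations and releases, and we must exclude every coincidence that such a sequence could produce.

## 2 Subtractive Constraints on a Single Output Cell

### 2.1 Formulation of the dynamics with weight limits

Let $C$ be symmetric and let the unconstrained rate of change be $f(w)=Cw+b$. The constant vector $b$, which may be zero, allows for constant decay or a teacher signal. The allowed states form a nonempty polytope

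$$K=\{w\in\mathbb R^N:\ w_{\min}\le w_i\le w_{\max},\ Bw=c\},$$

where the limits $w_{\min}<w_{\max}$ are finite. For a single cell, $Bw=c$ is one equation $n\cdot w=w_{\rm tot}$, with all $n_i>0$. The dynamics are

$$\dot w=\Pi_{\mathcal T(w)}f(w), \tag{3}$$

where $\Pi_{\mathcal T(w)}$ is orthogonal projection onto the cone of directions that point from $w$ into $K$.

For a single cell, (3) says that $\dot w_i=f_i-\epsilon n_i$, replaced by zero if this would take $w_i$ past a limit, with $\epsilon$ chosen so that $n\cdot\dot w=0$. This is the S1 rule of [15], with the constraint maintained when synapses saturate.

Every state lies in the relative interior, $\operatorname{ri}F$, of exactly one face $F$ of $K$. Let $V_F$ be the space of directions parallel to $F$. A synapse is *mobile* on $F$ if its weight is not constant there.

**Definition 1.** A fixed point $w^*\in\operatorname{ri}F$ is *strictly stable* if $f(w^*)\cdot(w-w^*)<0$ for every $w\in K\setminus F$, and $u^{\rm T}Cu<0$ for every nonzero $u\in V_F$.

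A strictly stable point is asymptotically stable and persists under small changes of $C$ (Lemma 2).

**Definition 2.** A state in $\operatorname{ri}F$ is *admissible* if $F$ is a vertex, or if at least one mobile synapse has nonzero weight.

The relative interior of each face contains at most one inadmissible state. If $w_{\min}\ge0$, every state is admissible. Some exclusion is necessary: when $b=0$, the state $w=0$ is fixed for every $C$.

### 2.2 The outcome for almost every diagonal

We hold the off-diagonal entries of $C$ fixed and regard

$$\delta=(C_{11},\dots,C_{NN})$$

as a parameter.

**Theorem 2.** *For a single cell, fix any symmetric off-diagonal entries, any $b$, and any admissible initial state. There is a closed set $\mathcal E\subset\mathbb R^N$ of Lebesgue measure zero such that the following hold for $\delta\notin\mathcal E$.*

*(a) The trajectory converges to a strictly stable fixed point. The number of unsaturated synapses there is at most one more than the number of negative eigenvalues of the quadratic form $C$ restricted to $n^\perp$.*

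*(b) If*

$$n_j^2C_{ii}+n_i^2C_{jj}>2n_in_jC_{ij}\qquad\text{for all }i\ne j, \tag{4}$$

*then the fixed point is reached in finite time and has at most one unsaturated synapse.*

*Moreover, for almost every $\delta$, the initial states that do not converge to a strictly stable point form a closed set of measure zero in $K$.*

Condition (1) implies (4). So, for almost every diagonal, the conclusion of [15, Theorem 5] holds for the state that learning actually reaches, and the stability of that state no longer has to be assumed. Part (a) requires no positivity of $C$.

Theorem 1 shows that an exceptional set of diagonals is unavoidable, even if a null set of initial states is discarded. For $N=4$ this set can contain an open piece of a hyperplane.

### 2.3 Why the diagonal is enough

Within a face the dynamics are linear. A trajectory can end at an unstable point only if it enters its last face with zero amplitude in a growing mode. A standard transversality argument would perturb the dynamics along one short stretch of the trajectory. We cannot do this, because changing $\delta$ changes all stretches at once, and the effects might cancel.

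We use two algebraic facts in its place.

1. The characteristic polynomial on each face is irreducible over the rational functions of $\delta$. Hence a vector in $V_F$ that depends rationally on $\delta$ either excites every mode or is zero.
2. The points where the trajectory changes face are either rational in $\delta$, or satisfy no algebraic relation other than the linear equations that define the change.

Together these imply that if one amplitude vanishes identically in $\delta$, then all of them do. That remaining case is easily excluded.

## 3 Constraints on a Full Layer of Cells

With several constraints, the dynamics on a face may separate into groups of synapses that do not interact. Our proof requires that this not happen.

**Definition 3.** $C$ is *coupled* on $K$ if there is no face $F$ with $V_F=W_1\oplus W_2$, where $W_1,W_2$ are nonzero subspaces supported on disjoint sets of synapses and $u_1^{\rm T}Cu_2=0$ for all $u_1\in W_1$, $u_2\in W_2$.

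This condition involves only the off-diagonal entries. It always holds for a single cell. In general there are finitely many possible splittings, so it holds outside a finite union of proper linear subspaces of matrices.

**Theorem 3.** *Suppose either that $B$ has nonnegative entries and no zero column, or that neither weight limit is zero. Fix symmetric off-diagonal entries for which $C$ is coupled on $K$, any $b$, and any admissible initial state. For all $\delta$ outside a closed set of measure zero, the solution of (3) converges to a strictly stable fixed point. After a finite time it remains in the relative interior of the face of that point.*

For a layer, regard the synapses as the edges of a bipartite graph joining input cells to output cells. A *cycle vector* has entries alternately $+1$ and $-1$ around a cycle of this graph, and zero elsewhere. When both kinds of cell are constrained, (3) enforces all the constraints together, as does the single projection suggested in [15, Appendix C].

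**Theorem 4.** *For each of the following sets of constraints, assume that $C$ is coupled on $K$, that the initial state is admissible, and that $\delta$ is outside the exceptional set of Theorem 3.*

*(a) Let the total strength on each output cell be conserved. If $C_{ii}+C_{jj}>2C_{ij}$ for any two synapses on the same output cell, learning stops in finite time with at most one unsaturated synapse per output cell.*

*(b) Let the totals on all input and output cells be conserved. If $u^{\rm T}Cu>0$ for every cycle vector $u$, learning stops in finite time and the unsaturated synapses form a forest. If, in addition, each cell's total is a value that its synapses could attain with all of them saturated, then every synapse is saturated.*

The description of vertices by forests is classical for transportation polytopes [10]. The contribution of Theorem 4 is that the dynamics reach a stable vertex.

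Layer models often take $C_{(x\alpha),(y\beta)}=I_{xy}Q_{\alpha\beta}$, where $I$ describes lateral interactions and $Q$ input correlations. Such a matrix is coupled for all symmetric pairs $(I,Q)$ outside a proper algebraic set. To see this, choose nonzero $u_1\in W_1$ and $u_2\in W_2$ for each possible splitting, and view them as output-by-input matrices. At $I=pp^{\rm T}$, $Q=qq^{\rm T}$ we have

$$u_1^{\rm T}Cu_2=(p^{\rm T}u_1q)(p^{\rm T}u_2q),$$

which is not identically zero.

Theorem 3 also covers the continuous-time form of Linsker's rule [13]. There is then no equality constraint, the limits have opposite signs, and $C_{ij}=Q_{ij}+k_2$. Coupling holds if no off-diagonal entry of $C$ is zero.

## 4 Discussion

For a single cell with positive definite correlations, subtractive constraints lead to saturation for almost every diagonal. The variability that ensures this belongs in the learning rule, since variability in the initial weights can be erased at the limits.

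The required variability is simple to obtain. Independent fluctuations in the activity of input $i$ raise $C_{ii}$ and leave the other covariances unchanged. A decay term $-\gamma_iw_i$ lowers $C_{ii}$, and can be applied separately to each synapse of a layer. If these quantities are drawn once from a distribution with a joint density, however concentrated, and independently of the initial state, the exceptional set is avoided with probability one.

Three limitations remain. We do not identify the exceptional set, so the theorems do not decide the outcome for one specified matrix, such as an exactly translation-invariant one. We give no bound on the time to saturation. Finally, we do not know whether the coupling condition can be removed from Theorem 3.

## A Proofs of the Results

### A.1 Faces and trajectories

Let $P_F$ be the orthogonal projection onto $V_F$, and let $C_F$ be $P_FCP_F$ acting on $V_F$. Let $U(F)$ be the set of mobile synapses. Then

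$$V_F=\{u\in\ker B:\ u_i=0\text{ for }i\notin U(F)\},$$

so $U(F)$ determines $V_F$.

Say that $F'$ *covers* $F$ if $F'$ is a face containing $F$ whose dimension is greater by one. Let $u_{FF'}\in V_{F'}$ be the unit vector perpendicular to $V_F$ that points into $F'$. The tangent and normal cones at points of $\operatorname{ri}F$ are

$$\mathcal T_F=V_F+\sum_{F'}\mathbb R_{\ge0}\,u_{FF'},\qquad \mathcal N_F=\{\nu:\ P_F\nu=0,\ \nu\cdot u_{FF'}\le0\text{ for all }F'\}.$$

We use the standard existence theorem [5]. From each initial state there is a unique Lipschitz curve in $K$ for which $f(w)-\dot w$ lies in the normal cone at $w$ almost everywhere, and its right derivative is given by (3). Monotonicity of the normal cone and Gronwall's inequality give continuous dependence on the initial state and on $C$ over bounded times. During an interval spent in $\operatorname{ri}F$, we have $\dot w=P_Ff(w)$.

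The next lemma has a counterpart for convex programs in [11]. We need it for arbitrary symmetric $C$. Its first half uses the Laplace transform method of [9].

**Lemma 1.** *Each bounded time interval can be divided at finitely many times so that, between consecutive division times, the trajectory lies in the relative interior of one face.*

*Proof.* We first show that from any state $\bar w$ the trajectory lies in a single $\operatorname{ri}F$ for small $t>0$. Put $\bar f=f(\bar w)$. For $\sigma>\|C\|$, let $\hat z(\sigma)$ minimize

$$\tfrac12z^{\rm T}(\sigma-C)z-\bar f\cdot z/\sigma$$

over the cone $\mathcal T(\bar w)$. Along some sequence $\sigma\to\infty$, the minimizers lie in the relative interior of one face of this cone. That face corresponds to a face $F\ni\bar w$ of $K$, and optimality gives

$$\hat\nu:=\bar f/\sigma+C\hat z-\sigma\hat z\in\mathcal N_F,\qquad \hat z=(\sigma-C_F)^{-1}P_F\bar f/\sigma.$$

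Let $z$ solve $\dot z=P_F(Cz+\bar f)$ with $z(0)=0$, and put $\nu=\bar f+Cz-\dot z$. Along the sequence, $\hat z$ and $\hat\nu$ are the Laplace transforms of $z$ and $\nu$. The sign of an exponential polynomial for small $t>0$ is the sign of its transform for large $\sigma$. Apply this to the linear forms that define the face of the cone and $\mathcal N_F$. We obtain $\bar w+z(t)\in\operatorname{ri}F$ and $\nu(t)\in\mathcal N_F$ for small $t>0$. By uniqueness, $\bar w+z$ is the trajectory.

We can therefore list successive maximal open intervals, each spent in one relative interior. Suppose their endpoints increase to a finite $T$. Let $\mathcal F$ be the set of faces that occur infinitely often, and write $s=T-t$. Choose $F_0\in\mathcal F$, let $\tilde w$ be the analytic solution of $\dot{\tilde w}=P_{F_0}f(\tilde w)$ with $\tilde w(T)=w(T)$, and put $\tilde f=f(\tilde w)$. Let $r$ be the least order of vanishing at $T$ of the functions $(P_F-P_G)\tilde f$, for $F,G\in\mathcal F$.

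While the trajectory is in $\operatorname{ri}F$, the difference $z=w-\tilde w$ satisfies

$$\dot z=P_FCz+(P_F-P_{F_0})\tilde f,$$

and $z(T)=0$. If $r=\infty$, Gronwall's inequality gives $w=\tilde w$ just before $T$. By analyticity the set of attained limits is then constant just before $T$, a contradiction. So $r$ is finite, and Gronwall's inequality gives $z=O(s^{r+1})$.

At a transition from $F$ to $G$, put $v=P_Ff$ and $v'=P_Gf$. The vector $f-v$ is in the normal cone at the transition point and $v'$ is in the tangent cone. Hence $|v'|^2=f\cdot v'\le v\cdot v'$, which gives $|v|^2-|v'|^2\ge|v-v'|^2$. Substituting $f=\tilde f+O(s^{r+1})$ and using $(P_F-P_G)\tilde f=O(s^r)$, we find

$$\tilde f^{\rm T}(P_F-P_G)\tilde f\ \ge\ |(P_F-P_G)\tilde f|^2-\kappa s^{2r+1} \tag{5}$$

for a fixed $\kappa$. If this transition occurs infinitely often, (5) holds for all small $s>0$, because both sides are analytic.

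There is a closed walk through all of $\mathcal F$ that uses only such transitions. When (5) is summed along it, the left sides cancel. So every $(P_F-P_G)\tilde f$ vanishes to order greater than $r$, contradicting the definition of $r$. ∎

**Lemma 2.** *Let $w^*\in\operatorname{ri}F$ be a fixed point with $u_{FF'}\cdot f(w^*)<0$ for all $F'$ covering $F$. A trajectory converging to $w^*$ lies in $\operatorname{ri}F$ after a finite time. If also $C_F$ is negative definite, $w^*$ is strictly stable and asymptotically stable. The pairs $(C,w(0))$ whose trajectories converge to a strictly stable point form an open set.*

*Proof.* The assumed inequalities say exactly that $\phi(w)=f(w^*)\cdot(w^*-w)$, which is zero on $F$, is positive on $K\setminus F$. Thus $P_Gf(w^*)\ne0$ for every face $G\supsetneq F$. A small ball about $w^*$ meets only faces containing $F$. In this ball, while $w\in\operatorname{ri}G$ with $G\ne F$,

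$$\dot\phi=-P_Gf(w^*)\cdot P_Gf(w)\le-\kappa<0.$$

A trajectory that stays in the ball therefore reaches $F$ in finite time and cannot leave it.

A trajectory starting at a small distance $\eta$ from $w^*$ reaches $F$ in time $O(\eta)$, having moved a distance $O(\eta)$. If $C_F$ is negative definite, its distance from $w^*$ then decreases exponentially. Under a small change of $C$, this fixed point moves continuously within $\operatorname{ri}F$, and all these estimates hold uniformly. Continuous dependence over bounded times now gives openness. ∎

### A.2 Dependence of the dynamics within a face on the diagonal

In sections A.2–A.4 we assume the hypotheses of Theorem 3. Let $k_0=\mathbb R(\delta)$ be the field of rational functions of $\delta$, and write $\partial_i=\partial/\partial\delta_i$.

For a face of dimension $d\ge1$, let $R$ be an $N\times d$ matrix whose columns are an orthonormal basis of $V_F$. Its $i$th row $r_i^{\rm T}$ is nonzero exactly when $i\in U(F)$. In this basis $C_F$ is

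$$R^{\rm T}CR=\text{constant}+\sum_i\delta_i\,r_ir_i^{\rm T}.$$

Its determinant $p(\delta)$ is a nonzero polynomial, of degree at most one in each variable. Put $\Gamma=R(R^{\rm T}CR)^{-1}R^{\rm T}$.

Part (a) below adapts a factorization argument for multiaffine determinants; see [1]. It implies that the eigenvalues $\lambda_1<\dots<\lambda_d$ of $C_F$ are distinct outside a proper algebraic set. On a ball avoiding that set, the eigenvalues and unit eigenvectors $e_a$ are analytic functions of $\delta$, algebraic over $k_0$. Equalities between such functions will mean identities on the ball.

**Lemma 3.**

*(a) The characteristic polynomial $\chi$ of $C_F$ is irreducible over $k_0$.*

*(b) If $u\in k_0^N$ and $e_a\cdot u=0$ for some $a$, then $P_Fu=0$.*

*(c) The functions $\lambda_1,\dots,\lambda_d$ are algebraically independent over $\mathbb R$.*

*(d) If $\mu,\mu'$ are linearly independent rational combinations of the $\lambda_a$, then $\partial_i(\mu/\mu')\ne0$ exactly when $i\in U(F)$.*

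*Proof.* (a) Suppose $p=p_1p_2$ with nonconstant factors. They involve disjoint sets of variables. Partition the synapses into $U_1,U_2$ so that $p_1$ depends only on the variables in $U_1$, and $p_2$ only on those in $U_2$. For $i\in U_1$ and $l\in U_2$,

$$0=\partial_i\partial_l\log|p|=-\Gamma_{il}^2.$$

At any $\delta$ with $p\ne0$, the matrix $\Gamma$ is thus block diagonal. Its range $V_F$ splits as $W_1\oplus W_2$, with supports in $U_1$ and $U_2$. Both summands are nonzero, since each factor involves a mobile synapse. On $V_F$ we have $\Gamma=C_F^{-1}$, so $C_F$ preserves both summands. This contradicts coupling.

Hence $p$ is irreducible. Since $R^{\rm T}R$ is the identity, $\chi(\lambda)=(-1)^dp(\delta_1-\lambda,\dots,\delta_N-\lambda)$. This substitution is an automorphism of $\mathbb R[\delta,\lambda]$, so $\chi$ is irreducible in that ring. Gauss's lemma gives (a).

(b) The vectors of $V_F\otimes k_0$ perpendicular to $e_a$ form a proper $C_F$-invariant subspace over $k_0$. By (a) this subspace is zero.

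(c) Renumber the synapses so that $r_1,\dots,r_d$ are independent. The $q$th elementary symmetric function of the eigenvalues is a polynomial in $\delta$ of total degree at most $q$, and of degree at most one in each variable. Its coefficient of $\delta_1\cdots\delta_q$ is the Gram determinant of $r_1,\dots,r_q$, which is positive. So this is its leading monomial in lexicographic order. Distinct monomials in the $d$ symmetric functions therefore have distinct leading monomials. The symmetric functions, and hence the eigenvalues, are algebraically independent.

(d) If $i\notin U(F)$, then $C_F$ does not depend on $\delta_i$. If $i\in U(F)$, write $\chi=\chi_0(\lambda)-\delta_i\chi_1(\lambda)$. Here $\chi_0$ is monic of degree $d$, and $\chi_1$ has degree $d-1$ and leading coefficient $|r_i|^2$. By (a), they are coprime for almost all values of the other variables. Fix such values, chosen so that the resulting line meets the ball and $\mu'$ does not vanish identically on it.

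If $\partial_i(\mu/\mu')=0$, then on this line there is a relation $\sum_a\beta_a\lambda_a=0$ with constants $\beta_a$ not all zero. The polynomial $\chi_0-\delta_i\chi_1$ is irreducible in $\mathbb C[\delta_i,\lambda]$, so analytic continuation permutes its roots transitively. As $\delta_i\to\infty$, exactly one root is unbounded, while the others tend to the roots of $\chi_1$. We may continue the relation so that any chosen $\lambda_a$ becomes the unbounded root. This forces $\beta_a=0$ for each $a$, a contradiction. ∎

Let $w^F\in k_0^N$ be the unique point of the affine hull $\operatorname{aff}F$ at which $P_Ff=0$. For a vertex, $w^F$ is the vertex itself. The *switching functions* of $F$ are the following affine functions of $w$, with coefficients in $k_0$:

$$w_i-w_{\min},\quad w_i-w_{\max}\quad(i\in U(F)),\qquad u_{FF'}\cdot f(w)\quad(F'\text{ covering }F).$$

**Lemma 4.** *(a) If one mobile coordinate of $w^F$ is independent of $\delta$, all its mobile coordinates are identically zero. (b) No switching function of $F$ vanishes at $w^F$ identically in $\delta$.*

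*Proof.* (a) Differentiating $P_Ff(w^F)=0$ gives $\partial_lw^F_i=-\Gamma_{il}w_l^F$. For $i,l\in U(F)$,

$$\Gamma_{il}(\delta_1-\lambda,\dots,\delta_N-\lambda)=\sum_a\frac{(e_a)_i(e_a)_l}{\lambda_a-\lambda}.$$

The numerators are nonzero by Lemma 3(b), so $\Gamma_{il}\ne0$ in $k_0$. This proves (a).

(b) Suppose a mobile coordinate of $w^F$ is identically equal to a limit. By (a), that limit is zero and all mobile coordinates of $w^F$ vanish. For $w\in\operatorname{ri}F$, the vector $w-w^F$ is then a nonzero element of $\ker B$ whose nonzero entries all have one sign. But when a limit is zero, $B$ is nonnegative with no zero column, and no such vector exists.

Suppose next that $u_{FF'}\cdot f(w^F)=0$ identically. Then $w^{F'}=w^F$. Some synapse is mobile on $F'$ and saturated throughout $F$, which contradicts the preceding paragraph applied to $F'$. ∎

Let $\Omega$ be the set of $\delta$ for which every $C_F$ has distinct nonzero eigenvalues, and no switching function of any face $F$ vanishes at $w^F$. It is open and its complement has measure zero.

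### A.3 Algebraic independence of the switching points

Fix a ball $O\subset\Omega$. Let $\mathcal M$ be the field of quotients of real analytic functions on $O$, and let $k$ consist of its elements that are algebraic over $k_0$. All the eigenvalues and eigenvector entries lie in $k$. We use the following case of Ax's theorem [2, Theorem 3].

> If analytic functions $y_1,\dots,y_q$ on $O$ are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(y_1,\dots,y_q,e^{y_1},\dots,e^{y_q})$ has transcendence degree at least $q+\rho$ over $\mathbb R$, where $\rho$ is the rank of $(\partial_iy_l)$ over $\mathcal M$.

Choose $N-\rho$ coordinates $\delta_i$ whose differentials span a complement to the span of the $dy_l$. These coordinates are algebraically independent over $\mathbb R(y,e^y)$, since an algebraic dependence would give a dependence of differentials. Thus $\mathbb R(\delta,y,e^y)$ has transcendence degree at least $q+N$ over $\mathbb R$, and

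$$\operatorname{trdeg}_k k(y,e^y)\ge q. \tag{6}$$

Let $S$ be an affine subspace defined over $k_0$, and let $L$ be a field with $k\subset L\subset\mathcal M$. A vector $w\in\mathcal M^N$ lying in $S$ is *free in $S$ over $L$* if $\operatorname{trdeg}_LL(w)=\dim S$. In that case an affine function with coefficients algebraic over $L$ that vanishes at $w$ vanishes on all of $S$. We call $w$ *free* if it is free over $k$ in some such $S$. Every point of $k_0^N$ is free.

**Lemma 5.** *If $w\in\operatorname{aff}F$ is free and $e_a\cdot(w-w^F)=0$ for one eigenvector $e_a$ of $C_F$, then $w=w^F$.*

*Proof.* The equation holds throughout $S$. By Lemma 3(b), $P_F(v-w^F)=0$ for every $v\in S\cap k_0^N$. These points affinely span $S$, so $P_F(w-w^F)=0$. ∎

The next lemma is the main step. Its comparison of linear dimension with transcendence degree is in the spirit of Zilber's treatment of powers [19].

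**Lemma 6.** *Let $F_1,\dots,F_m$ be faces of dimensions $d_j\ge2$, with $V_{F_j}\ne V_{F_{j+1}}$, and let $g_j$ be a switching function of $F_j$. Let $w^0\in k_0^N$, and let $t_1,\dots,t_m$ be positive analytic functions on $O$. Suppose that for $1\le j\le m$,*

$$w^{j-1}\in\operatorname{aff}F_j,\qquad w^j=w^{F_j}+e^{t_jC_{F_j}}(w^{j-1}-w^{F_j}),\qquad g_j(w^j)=0. \tag{7}$$

*Put $L_0=k$ and $L_j=L_{j-1}(t_j,w^j)$. Then $L_j$ has transcendence degree $d_j$ over $L_{j-1}$. In particular, $w^j$ is free over $L_{j-1}$ in the affine space*

$$S_j=\{w\in\operatorname{aff}F_j:\ g_j(w)=0\},$$

*which has dimension $d_j-1$.*

*Proof.* Let $\lambda_{ja},e_{ja}$ be the eigenvalues and eigenvectors on $F_j$, and let $\Lambda_j$ be the rational span of these eigenvalues. Put

$$E_{ja}=e^{\lambda_{ja}t_j},\qquad y_{ja}=e_{ja}\cdot(w^{j-1}-w^{F_j}),\qquad x_{ja}=e_{ja}\cdot(w^j-w^{F_j})=y_{ja}E_{ja}.$$

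Since $g_j(w^{F_j})\ne0$, the equation $g_j(w^j)=0$ has the form

$$\sum_a\alpha_{ja}x_{ja}=\sum_a\alpha_{ja}y_{ja}E_{ja}=1,\qquad \alpha_{ja}=-\frac{e_{ja}\cdot\nabla g_j}{g_j(w^{F_j})}\in k. \tag{8}$$

The $\alpha_{ja}$ are not all zero, so by Lemma 3(b) none is zero. Thus $\dim S_j=d_j-1$, and $L_j$ is generated over $L_{j-1}$ by the $d_j$ elements $t_j,x_{j1},\dots,x_{j,d_j-1}$. We prove by induction on $j$ that these are algebraically independent over $L_{j-1}$.

Assume this for all earlier indices. Then $w^{j-1}$ is free. It differs from $w^{F_j}$ by (8), so Lemma 5 shows that every $y_{ja}$ is nonzero. Hence $L_j=L_{j-1}(t_j,E_{j1},\dots,E_{jd_j})$, and the same holds at earlier indices.

The earlier times $t_h$ are algebraically independent over $k$. By Lemma 3(c), the earlier exponents $\lambda_{ha}t_h$ are therefore rationally independent modulo constants. Define the rational subspace

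$$Z=\Big\{\mu\in\Lambda_j:\ \mu t_j\in\mathbb R+\sum_{h<j}\Lambda_ht_h\Big\}.$$

If $Z=0$, all exponents up to index $j$ are rationally independent modulo constants. Then (6) gives $\operatorname{trdeg}_kL_j\ge d_1+\dots+d_j$, which completes the induction step. We suppose $Z\ne0$ and derive a contradiction.

*Step 1: $Z$ has dimension at least two.* Since $Z\ne0$, we have $t_j\in L_{j-1}$. Choose a basis $\mu_1,\dots,\mu_r$ of a complement of $Z$ in $\Lambda_j$, scaled so that every $\lambda_{ja}$ lies in $Z+\sum_l\mathbb Z\mu_l$. The basis may be empty. The earlier exponents together with the $\mu_lt_j$ are rationally independent modulo constants. By (6) and the known transcendence degree of $L_{j-1}$, the functions $e^{\mu_lt_j}$ are algebraically independent over $L_{j-1}$. On the other hand, $e^{\mu t_j}$ is algebraic over $L_{j-1}$ for every $\mu\in Z$.

Equation (8) is thus a Laurent polynomial identity in the $e^{\mu_lt_j}$, with coefficients algebraic over $L_{j-1}$. It has $d_j+1$ nonzero terms, with rates $0,\lambda_{j1},\dots,\lambda_{jd_j}$. Terms can cancel only when their rates agree modulo $Z$, so each rate agrees with at least one other. There are at least three rates, and they are affinely independent over $\mathbb Q$. Hence $Z$ contains two independent elements $\mu,\mu'$.

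*Step 2: $t_j$ is a rational combination of times spent in parallel faces.* We can write

$$t_j=\tau+\sum_{h<j}q_ht_h,\qquad \tau,q_h\in k,$$

and this expression is unique. Since $\mu,\mu'\in Z$, uniqueness gives $\tau\mu,\tau\mu'\in\mathbb R$ and $q_h\mu,q_h\mu'\in\Lambda_h$. The ratio $\mu/\mu'$ is not constant, so $\tau=0$. As $t_j>0$, the set $J=\{h:q_h\ne0\}$ is nonempty.

For $h\in J$, put $\nu=q_h\mu$ and $\nu'=q_h\mu'$. These are independent elements of $\Lambda_h$, and $\nu/\nu'=\mu/\mu'$. Lemma 3(d) gives $U(F_h)=U(F_j)$. Hence $V_{F_h}=V_{F_j}$, and the two faces have the same eigenvalues.

By Lemma 3(c), the equation $\mu\nu'=\mu'\nu$ is now an identity between products of rational linear forms in independent variables. Since $\mu$ does not divide $\mu'$, it divides $\nu$. Thus $q_h\in\mathbb Q$, and

$$E_{ja}=\prod_{h\in J}E_{ha}^{\,q_h}\qquad\text{for every }a. \tag{9}$$

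Consecutive direction spaces differ, so $j-1\notin J$. Therefore $j\ge3$, and each $E_{ja}$ is algebraic over $L_{j-2}$.

*Step 3: equation (9) is impossible.* By (8), the affine function

$$w\mapsto\sum_a\alpha_{ja}E_{ja}\,e_{ja}\cdot(w-w^{F_j})-1$$

vanishes at $w^{j-1}$. Its coefficients are algebraic over $L_{j-2}$, so it vanishes on $S_{j-1}$. For the same reason $S_{j-1}\subset\operatorname{aff}F_j$. Since $d_{j-1}\ge2$, there is a nonzero vector $u\in k_0^N$ parallel to $S_{j-1}$, and hence to $F_j$. We obtain a nontrivial linear relation over $k$:

$$\sum_a\alpha_{ja}(e_{ja}\cdot u)E_{ja}=0. \tag{10}$$

Let $h=\max J$ and $d=d_j=d_h$. Equation (8) at index $h$ gives

$$1/x_{hd}=\sum_a\alpha_{ha}\,x_{ha}/x_{hd}.$$

So the $d-1$ ratios $x_{ha}/x_{hd}$, $a<d$, generate the same field over $k$ as the $x_{ha}$. By induction they are algebraically independent over $L_{h-1}$.

By (9), $E_{ja}/E_{jd}$ equals $(E_{ha}/E_{hd})^{q_h}$ times a nonzero element algebraic over $L_{h-1}$. Also $E_{ha}/E_{hd}$ equals $x_{ha}/x_{hd}$ times a nonzero element of $L_{h-1}$. Since $q_h$ is a nonzero rational number, the ratios $E_{ja}/E_{jd}$, $a<d$, are algebraically independent over $L_{h-1}$. This contradicts (10). ∎

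### A.4 Proof of Theorem 3

Let $w^0$ be the given initial state. By Lemma 2, the set of $\delta$ for which its trajectory does not converge to a strictly stable point is closed, and the last assertion of the theorem holds outside this set. We must show that the set has measure zero. It is enough to consider $\delta\in\Omega$.

*Convergence.* A fixed point in $\operatorname{ri}F$ must equal $w^F$, so there are finitely many fixed points. Along trajectories,

$$\frac{d}{dt}\Big(\tfrac12w^{\rm T}Cw+b\cdot w\Big)=|\dot w|^2.$$

By LaSalle's principle the limit set consists of fixed points. It is connected, so the trajectory converges to a single $w^F\in\operatorname{ri}F$. The inequalities $u_{FF'}\cdot f(w^F)\le0$ are strict because $\delta\in\Omega$. By Lemma 2 the trajectory eventually stays in $\operatorname{ri}F$.

*The itinerary.* Apply Lemma 1 and merge consecutive intervals that have the same face. The trajectory passes through finitely many faces $F_1,\dots,F_m,F_{m+1}=F$, spending times $t_1,\dots,t_m>0$ in the first $m$. None of these first $m$ faces is a vertex, since a trajectory that rests for a positive time rests forever. Consecutive faces are distinct and intersect, so their direction spaces differ.

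Let $w^j$ be the state at the end of the $j$th interval. Some switching function $g_j$ of $F_j$ vanishes there. Otherwise $w^j$ would lie in $\operatorname{ri}F_j$ with all the normal inequalities strict, and the trajectory would continue in $F_j$. Thus (7) holds at this $\delta$, and $w^m\in\operatorname{aff}F$.

If the limit is not strictly stable, $C_F$ has a positive eigenvalue $\lambda_a$. Convergence then requires

$$e_a\cdot(w^m-w^F)=0. \tag{11}$$

Record the faces, the switching functions, the index $a$, and whether or not $w^m=w^F$. There are countably many possible records. It suffices to show that each record that occurs does so on a null set of $\delta$.

*Passing to identities.* Fix such a record. Define $w^j(\delta,t)$ recursively by

$$w^j=w^{F_j}+e^{t_jC_{F_j}}P_{F_j}(w^{j-1}-w^{F_j}).$$

These functions are analytic on $\Omega\times(0,\infty)^m$. Let $X$ be the subset on which (7), $w^m\in\operatorname{aff}F$, (11), and the recorded alternative all hold. Equation (11) can be written using the analytic spectral projection $e_ae_a^{\rm T}$. So $X$ is a real analytic subset of an open set, and is a countable union of analytic submanifolds [4].

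Suppose the projection of $X$ to $\Omega$ is not null. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. It therefore has an analytic local section. This gives a ball $O\subset\Omega$ and positive analytic functions $t_j(\delta)$ for which all the conditions hold identically on $O$.

*The contradiction.* Let $j_0\le m$ be the last index with $\dim F_{j_0}=1$, or $j_0=0$ if there is none. Then $w^{j_0}\in k_0^N$. Indeed, it is either the constant $w^0$, or the zero of $g_{j_0}$ on the line $\operatorname{aff}F_{j_0}$, which is unique by Lemma 4(b).

If $j_0<m$, apply Lemma 6 starting from $w^{j_0}$. In either case $w^m$ is free, and if $j_0<m$ it does not lie in $k_0^N$. Lemma 5 and (11) now give $w^m=w^F$ identically on $O$. So the record must be one with $w^m=w^F$, and $j_0=m$.

Consider an actual trajectory with this record. It has $w^m=w^F\in\operatorname{ri}F$. If $m\ge1$, then also $w^m\in F_m$, so $F$ is a proper face of $F_m$. Since $\dim F\ge1$, we get $\dim F_m\ge2$, contradicting $j_0=m$.

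If $m=0$, then $w^F$ is identically equal to $w^0\in\operatorname{ri}F$. By Lemma 4(a), all mobile weights of $w^0$ are zero, contradicting admissibility. ∎

### A.5 Proofs of Theorems 2 and 4

*Proof of Theorem 2.* We check coupling. Suppose $V_F=W_1\oplus W_2$ with nonzero summands and disjoint supports, and take $i$ and $j$ in the respective supports. The vector $u$ with $u_i=n_j$, $u_j=-n_i$ and all other entries zero lies in $V_F$. Its component in $W_1$ has a single nonzero entry, so it is not perpendicular to $n$. This is impossible. Hence $C$ is coupled and Theorem 3 applies.

If the limit has $q\ge1$ unsaturated synapses, $V_F$ is a $(q-1)$-dimensional subspace of $n^\perp$ on which $C$ is negative definite. This proves (a).

If two synapses $i,j$ are unsaturated at the limit, the corresponding vector $u$ lies in $V_F$, and (4) says that $u^{\rm T}Cu>0$. So under (4) at most one synapse is unsaturated. Then $F$ is a vertex, which is reached in finite time. This proves (b).

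The pairs $(\delta,w^0)$ that do not lead to a strictly stable point form a closed set, by Lemma 2. Its section is null for every admissible $w^0$, and hence for almost every $w^0\in K$. Fubini's theorem gives the last assertion. ∎

*Proof of Theorem 4.* At the limit, $V_F$ consists of the vectors in $\ker B$ supported on unsaturated synapses, and $C$ is negative definite on $V_F$. In (a), the preceding two-synapse argument applies on each cell and gives $V_F=0$.

In (b), a cycle of unsaturated synapses would put its cycle vector in $V_F$, so the unsaturated synapses form a forest. A nonzero vector with zero sum at every cell has no leaf in its support, so its support contains a cycle. Hence $V_F=0$ again. In both cases the vertex $F$ is reached in finite time.

Finally, a forest with an edge has a leaf, which is a cell with exactly one unsaturated synapse. If that cell has $q$ synapses, its total differs from $qw_{\min}$ by a noninteger multiple of $w_{\max}-w_{\min}$. The additional hypothesis in (b) excludes this. ∎

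### A.6 Proof of Theorem 1

A term common to all synapses can be absorbed into $\epsilon$. So for the matrix (2) we may use

$$f_1=3w_1+r\sum_{i\ge3}w_i,\qquad f_2=2w_2,\qquad f_i=w_i+rw_1\quad(i\ge3).$$

First take $r=0$ and start at the uniform state. Synapses $3,\dots,N$ share a value $z$. While no weight is saturated,

$$\frac{d}{dt}(w_2-z)=2(w_2-z)+z,\qquad \frac{d}{dt}(w_1-w_2)=3(w_1-w_2)+w_2.$$

Thus $w_1>w_2>z$ for $t>0$, and

$$\dot z=-(3w_1+2w_2-2z)/N\le-3/N^2.$$

In finite time the trajectory reaches a point $p=(p_1,p_2,0,\dots,0)$ with $1>p_1>p_2>0$, without meeting the upper limit.

Without the upper limit, the dynamics are invariant under rescaling $w$, so the total may be normalized to 1. By continuous dependence, for small $r$ every trajectory starting sufficiently near the uniform state comes as close to $p$ as we wish, again without meeting the upper limit.

Near $p$ we have $\dot w_i\ge f_i-\epsilon$ for all $i$. Summing gives $\epsilon\ge\sum_if_i/N\ge1/N$. For $i\ge3$, however, $f_i<1/(2N)$ there. All these weights therefore reach zero while the trajectory is still near $p$.

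The trajectory now moves along the edge $w_3=\dots=w_N=0$. On this edge $\epsilon=(3w_1+2w_2)/2\ge1>f_i$ for $i\ge3$, and $\dot w_1=(3w_1-2w_2)/2$ is positive and increasing. So the vertex $(1,r/4,0,\dots,0)$ is reached in finite time.

From this vertex, consider the motion with $w_1=1$, with $w_3=\dots=w_N=z$, and with $\epsilon$ equal to the mean of $f_2,\dots,f_N$. It satisfies

$$f_1\ge3>f_3=z+r>r/2\ge f_2,\qquad \dot w_2=-\frac{N-2}{N-1}(f_3-f_2)\le-\frac r3.$$

It therefore solves (3), and by uniqueness it is the trajectory. It reaches $w_2=0$ in finite time, at the stated point. That point is fixed, with $\epsilon=f_3$. It is unstable because $\frac{d}{dt}(w_3-w_4)=w_3-w_4$ nearby.

For fixed $r$, the approach to $p$ and the signs of all the rates used afterwards persist under sufficiently small changes of the diagonal. The last stage requires in addition only that synapses $3,\dots,N$ remain interchangeable. This proves the final assertion. ∎
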